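# Sharp Energy–Sparsity Laws for Compressed Modes over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed modes problem minimizes $\mathrm{tr}(X^THX)+\mu\|X\|_1$ over the Stiefel manifold, and is a standard benchmark for Riemannian proximal methods. We determine its global optimal value, up to a constant factor in the excess over the unpenalized value, for periodic metals of arbitrarily large size. The excess per mode is of order $\mu$ in dimensions one and two, $\mu\log(1/\mu)$ in dimension three, and $\mu^{8/(d+5)}$ in dimension $d\ge4$. An explicit feasible point attains these orders. For small $\mu$ the optimal modes have very unequal $\ell_1$ norms, and translates of a fixed number of functions are suboptimal by an unbounded factor. We also prove the sharp law for every $\ell_q$ measure with $0<q\le1$. It implies that $\epsilon^{-(d-1)/4+o(1)}$ entries per mode are necessary and sufficient to store orthonormal orbitals to accuracy $\epsilon$.

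## 1 Introduction

The compressed modes (CM) problem of Ozoliņš, Lai, Caflisch and Osher [6] is one of the main applications of composite optimization over the Stiefel manifold $\mathcal M=\{X\in\mathbb R^{n\times r}:X^TX=I_r\}$. It reads
$$F^*:=\min_{X\in\mathcal M}F(X),\qquad F(X):=\mathrm{tr}(X^THX)+\mu\|X\|_1,\tag{1.1}$$
where $H$ is a discretized Schrödinger operator. For $\mu=0$ the optimal value is the sum $E_0$ of the $r$ smallest eigenvalues of $H$. The model is meant to trade a little energy for sparse orbitals, however large the system is. This paper determines the terms of that trade.

Many algorithms have been tested on (1.1). Chen et al. [2] introduce the manifold proximal gradient method ManPG. Wang and Yang [1] develop the regularized proximal Newton-type methods ARPQN and ARPN, and test ARPQN on one-dimensional free electrons. Other Newton-type methods appear in [3, 4, 5]. The guarantees for these methods concern stationary points and local rates, and say nothing about $F^*$. The local rates in [1] assume that the Hessian of the smooth term is positive definite and dominates the nonsmooth term. In (1.1) with $r\ge2$, however, the smooth term is invariant under $X\mapsto XQ$ for orthogonal $Q$. The $\ell_1$ term alone selects the basis, and it is natural to ask which basis it selects.

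On the analytic side, Barekat [9] proves consistency as the penalty vanishes, and Barekat, Caflisch and Osher [10] bound the support of the modes. Both keep the number of modes fixed. Related $\ell_1$ models are studied in [11, 12]. Comparison with the eigenvectors gives $(F^*-E_0)/r\le\mu\sqrt n$, which is useless for large systems. For periodic insulators with real $H$ in dimension at most three, localized Wannier functions [13] improve this to $O(\mu)$. Metals, including free electrons, have no spectral gap, so that argument does not apply. In periodic media the modes are often required to be translates of a few functions [7, 8].

We consider periodic metals in dimension $d$, with $n,r\to\infty$ at fixed density. We prove that
$$\frac{F^*-E_0}{r}\asymp\Phi(\mu):=\begin{cases}\mu,&d=1,2,\\ \mu\log(1/\mu),&d=3,\\ \mu^{8/(d+5)},&d\ge4.\end{cases}\tag{1.2}$$
For $d\le2$ the average $\ell_1$ norm of the optimal modes therefore stays bounded as $\mu\to0$, as it does for an insulator. Dimension three is critical. Translates of a fixed number of functions do not attain (1.2) in any dimension; for $d=3$ their excess is at least of order $\mu^{4/5}$. We also find the optimal exponent for storage. For $d=3$, accuracy $\epsilon$ requires about $\epsilon^{-1/2}$ entries per mode, whereas confining all modes to cubes of one size requires cubes with at least of order $\epsilon^{-3/2}$ sites. For the one-dimensional benchmark of [1, 2] we obtain a law with absolute constants for all $n$ and $r$. To our knowledge, no sharp estimate for (1.1) that is uniform in the system size was previously known for a metal.

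The proofs draw on several ideas from harmonic analysis. Lemma 3.2 adapts Meyer's wavelet construction [14]. It is close to the local cosine bases of Coifman and Meyer [15], which Israel [16] places on a Whitney decomposition of an interval. Wavelets have been used to approximate free fermions in one dimension and for a flat Fermi surface [17, 18]. For a curved surface, the decomposition into thin plates goes back to Fefferman [19] and underlies curvelets [20]. Curvelets form a redundant frame, whereas (1.1) demands exact orthogonality. Our main step is to construct, without logarithmic loss, sparse orthonormal bases with frequencies in a simplex. The lower bound uses stationary phase, as in the theory of Lebesgue constants [22].

Section 2 describes the setting. Section 3 constructs the sparse feasible points, and Section 4 proves the matching lower bounds. Section 5 applies both to (1.1). Section 6 lists the remaining questions.

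## 2 Notations and Preliminaries

We write $e(t)=e^{2\pi it}$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $[N]=\{0,\dots,N-1\}$ and $\langle z\rangle=1+|z|$. The symbol $|A|$ denotes cardinality or volume. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|X\|_q^q=\sum|X_{ij}|^q$, and $\mathrm{nnz}(X)$ is the number of nonzero entries. The columns of $X$ are $x_1,\dots,x_r$. The exponent $q$ always lies in $(0,1]$, so $|a+a'|^q\le|a|^q+|a'|^q$.

Fix $d,b\ge1$ and matrices $H_w\in\mathbb R^{b\times b}$, $w\in\mathbb Z^d$, with $H_{-w}=H_w^T$ and only finitely many nonzero. Let $\mathbb G=(\mathbb Z/L\mathbb Z)^d$ and $n=bL^d$. We regard a vector as a function $x:\mathbb G\to\mathbb C^b$, and define
$$(Hx)(z)=\sum_wH_wx(z-w),\qquad \widehat H(\xi)=\sum_wH_we(-\xi\cdot w).$$
The unitary Fourier transform is $\widehat x(\xi)=L^{-d/2}\sum_ze(-\xi\cdot z)x(z)$, for $\xi\in\mathbb K:=(L^{-1}\mathbb Z/\mathbb Z)^d$. It turns $H$ into multiplication by the Hermitian matrix $\widehat H(\xi)$. The matrices $\widehat H(\xi)$ and $\widehat H(-\xi)$ are complex conjugates, so they have the same eigenvalues.

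Fix a Fermi level $\lambda_F$. The Fermi surface $S$ is the set of $\xi\in\mathbb T^d$ for which $\lambda_F$ is an eigenvalue of $\widehat H(\xi)$. Let $\rho$ be the average over $\xi$ of the number of eigenvalues below $\lambda_F$.

**Assumption 2.1.**

- (A.1) At each $\xi\in S$ the eigenvalue $\lambda_F$ is simple, and its branch has nonzero gradient.
- (A.2) $S$ is nonempty. If $d\ge2$, its Gaussian curvature is nonzero at some point.
- (A.3) The number of modes $r=r_L$ satisfies $r/L^d\to\rho$ as $L\to\infty$.

**Remark 1.** For the finite-difference Laplacian, $b=1$ and $\widehat H(\xi)=\sum_j4\sin^2(\pi\xi_j)$. Every $\lambda_F\in(0,4)$ satisfies (A.1) and (A.2). Indeed, it is a regular value, and $S$ is a compact hypersurface in $(-\frac12,\frac12)^d$. Its point farthest from the origin has nonzero curvature.

The energy error per mode is
$$\mathcal E(X):=\frac{\mathrm{tr}(X^THX)-E_0}{r}\ge0,\qquad X\in\mathcal M.$$
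It does not change when a multiple of $I$ is added to $H$, so under Assumption 2.1 we take $\lambda_F=0$. Let $E_-$ be the sum of the negative eigenvalues of $H$. There are $\rho L^d+o(L^d)$ of them, and $\rho>0$. Hence
$$0\le E_0-E_-=o(r).\tag{2.1}$$

Positive constants $c,C$, and those implied by $\asymp$, may depend on $(H_w)$, $\lambda_F$ and $q$. They never depend on $L$, $\epsilon$ or $\mu$. In the phrase "for all large $L$", the threshold may depend on all fixed parameters, including $\epsilon$ and $\mu$, but not on $X$. For $0<\epsilon\le\frac12$ put
$$\alpha:=\frac{(d+1)(2-q)}4-1,\qquad
\Lambda_q(\epsilon):=\begin{cases}1,&\alpha<0,\\ \log(1/\epsilon),&\alpha=0,\\ \epsilon^{-\alpha/2},&\alpha>0,\end{cases}\qquad
\Theta(\epsilon):=\begin{cases}\log(1/\epsilon),&d=1,\\ \epsilon^{-(d-1)/4},&d\ge2.\end{cases}$$
For $q=1$ we have $\alpha=(d-3)/4$.

We use the following standard stationary phase estimate.

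**Proposition 2.1** ([21, Chapter VIII, §3]). *Let $a\in C_c^\infty(\mathbb R^{d-1})$. Let $g$ be smooth and real-valued near the support of $a$, with nonsingular Hessian there. Then*
$$\Big|\int a(\xi')\,e\big(z'\cdot\xi'+z_dg(\xi')\big)\,d\xi'\Big|\le C\langle z\rangle^{-(d-1)/2},\qquad z=(z',z_d)\in\mathbb R^d.$$
*The constant is uniform if $a$ and $g$ depend smoothly on a parameter in a compact set, and the supports lie in a fixed compact set on which the Hessians are nonsingular.*

For $d=1$ there is no integration, and the estimate is trivial.

## 3 Sparse Orthonormal Bases of the Fermi Sea

In this section we construct points of $\mathcal M$ with small energy error and small $\ell_q$ measure. Subsection 3.1 treats sets of frequencies with flat boundaries. Subsection 3.2 fills the region below the Fermi level with such sets.

### 3.1 The Cost of a Set of Frequencies

**Definition 3.1.** For a finite set $A\subset\mathbb Z^m$, let $\mathcal P(A)\subset L^2(\mathbb T^m)$ be the span of the functions $e(k\cdot\theta)$, $k\in A$. The cost of $A$ is
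$$\mathcal C(A):=\min\Big\{\sum_i\int_{\mathbb T^m}|p_i|^q:\ \{p_i\}\text{ is an orthonormal basis of }\mathcal P(A)\Big\}.$$

The first lemma shows that an injective affine map cannot increase the cost, even if it changes the dimension.

**Lemma 3.1.** *The following statements hold.*

(i) *$\mathcal C(A)\le|A|$ and $\mathcal C(A\times A')\le\mathcal C(A)\,\mathcal C(A')$. For disjoint sets, $\mathcal C(A\cup A')\le\mathcal C(A)+\mathcal C(A')$.*

(ii) *If $k\mapsto Bk+k_0$ maps $\mathbb Z^m$ into $\mathbb Z^{m'}$ and is injective on $A$, then $\mathcal C(BA+k_0)\le\mathcal C(A)$.*

*Proof.* For (i), use the exponentials, the tensor product of two bases, and the union of two bases, respectively.

For (ii), let $\{p_i\}$ be optimal for $A$, with coefficients $p_{i,k}$. For $\omega\in\mathbb T^m$ put
$$p_i^\omega(\theta):=e(k_0\cdot\theta)\,p_i(B^T\theta+\omega)=\sum_{k\in A}p_{i,k}\,e(k\cdot\omega)\,e\big((Bk+k_0)\cdot\theta\big).$$
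By injectivity, these functions form an orthonormal basis of $\mathcal P(BA+k_0)$ for every $\omega$. By Fubini's theorem, the average over $\omega$ of $\sum_i\int|p_i^\omega|^q$ equals $\mathcal C(A)$. Some $\omega$ gives at most the average. ∎

For an interval of $N$ frequencies and $q=1$, the translates of the Dirichlet kernel cost about $\sqrt N\log N$. A basis with many scales removes the logarithm.

**Lemma 3.2.** *We have $\mathcal C([N])\le CN^{q/2}$ for all $N\ge1$, where $C$ depends only on $q$.*

*Proof.* Fix a smooth real function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Put $\varphi=\sin\vartheta$ and $\psi=\cos\vartheta$. For $p=\sum_{k\in[K]}p_ke(k\theta)$, define $p^\varphi=\sum_k\varphi(k/K)p_ke(k\theta)$, and define $p^\psi$ likewise.

On $[0,1]$ the function $\varphi$ agrees with a smooth function of period two, say $\sum_jc_je(jt/2)$. Thus $p^\varphi(\theta)=\sum_jc_j\,p(\theta+j/(2K))$, and $\sum_j|c_j|^q<\infty$. The same holds for $\psi$. Hence there is $C_0$, independent of $K$ and $p$, with
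$$\int|p^\varphi|^q+\int|p^\psi|^q\le C_0\int|p|^q.\tag{3.1}$$

Fix an integer $D\ge2$ with $C_0D^{-q/2}\le\frac12$. For $N\ge D$, let $K=\lfloor N/D\rfloor$ and $M=N-K\ge K$. Define
$$w_k=\varphi(k/K)\,\psi\big((k-M)/K\big),\qquad W(\theta)=\sum_{k\in\mathbb Z}w_ke(k\theta)\in\mathcal P([N]).$$
Then $(w_k,w_{k+M})=(\varphi(k/K),\psi(k/K))$ for $k\in[K]$, and $w_k=1$ for $K\le k<M$. So $w_k^2$ sums to one over each residue class modulo $M$. It follows that the functions
$$M^{-1/2}W(\theta-j/M),\qquad j\in[M],\tag{3.2}$$
are orthonormal.

The map $p\mapsto p^\psi-e(M\theta)p^\varphi$ is an isometry from $\mathcal P([K])$ into $\mathcal P([N])$. Its range is orthogonal to (3.2), because the contributions of the frequencies $k$ and $k+M$ cancel. Since $M+K=N$, the image of an optimal basis of $\mathcal P([K])$ completes (3.2) to an orthonormal basis of $\mathcal P([N])$.

The $m$-th differences of $(w_k)$ are $O(K^{-m})$, and $K\ge N/(2D)$. Summation by parts gives $|W(\theta)|\le C_mN\min\{1,(N|\theta|)^{-m}\}$ for $|\theta|\le\frac12$. Taking $m>1/q$ yields $\int|W|^q\le CN^{q-1}$. Together with (3.1), this gives
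$$\mathcal C([N])\le C_1N^{q/2}+C_0\,\mathcal C([K]).$$
For $N<D$ we have $\mathcal C([N])\le D$. Induction now proves the lemma with $C=\max\{2C_1,D\}$. ∎

Next consider the discrete simplex
$$\Delta_N^d:=\{m\in\mathbb Z^d:0\le m_1<\dots<m_d<N\}.$$
Cutting it into dyadic cubes and adding their costs loses a logarithm already for $d=2$ and $q=1$. However, congruent pieces lie along arithmetic progressions, and Lemma 3.1(ii) lets us treat a whole progression as one piece.

**Lemma 3.3.** *If $N$ is a power of two, then $\mathcal C(\Delta_N^d)\le CN^{dq/2}$, where $C$ depends only on $d$ and $q$.*

*Proof.* We use induction on $d$. The case $d=1$ is Lemma 3.2. Let $d\ge2$ and $N=2^J$.

For $m\in\Delta_N^d$, let $2^{j+1}\ell+[2^{j+1}]$ be the smallest dyadic interval containing all coordinates of $m$. Here $0\le j<J$. Let $a$ be the number of coordinates in its left half. By minimality, $1\le a\le d-1$. The points with given $(j,a)$ form the image of $[2^{J-j-1}]\times\Delta^a_{2^j}\times\Delta^{d-a}_{2^j}$ under the affine map
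$$(\ell,m',m'')\mapsto2^{j+1}\ell\,\mathbf 1+(m',\,m''+2^j\mathbf 1),$$
which is injective on this product. Lemmas 3.1 and 3.2 and the induction hypothesis give
$$\mathcal C(\Delta_N^d)\le C\sum_{j<J}\big(2^{J-j}\,2^{jd}\big)^{q/2}\le C\,2^{Jdq/2},$$
where the last step uses $d\ge2$. ∎

All simplices are affinely equivalent. The constant in the next lemma is therefore independent of the shape of the polytope, however thin it is.

**Lemma 3.4.** *Let $P\subset\mathbb R^d$ be a bounded convex polytope with nonempty interior, defined by at most $2d+3$ inequalities. Let $\eta>0$. For all large $L$ there is $A\subset\mathbb Z^d$ with*
$$A/L\subset\operatorname{int}P,\qquad|A|\ge(1-\eta)|P|L^d,\qquad\mathcal C(A)\le C\,(|P|L^d)^{q/2},$$
*where $C$ depends only on $d$ and $q$.*

*Proof.* A triangulation using only the vertices of $P$ has a number of simplices bounded in terms of $d$. So we may assume that $P$ is a simplex. Its interior contains a closed simplex
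$$P'=\xi_0+D^{-1}B\,\{y:0\le y_1\le\dots\le y_d\le1\}$$
with $|P'|>(1-\eta)|P|$, where $B$ is a nonsingular integer matrix and $D$ is a positive integer.

The lattice $B\mathbb Z^d$ has a triangular basis with positive diagonal $h_1,\dots,h_d$. Let $N$ be a power of two and $t=\lfloor L/(DN)\rfloor$. The box $R=\prod_i[th_i]$ contains exactly one point of each coset of $tB\mathbb Z^d$. Hence
$$A:=\lfloor L\xi_0\rfloor+tB\Delta_N^d+R$$
is an injective affine image of $\Delta_N^d\times R$. By Lemmas 3.1–3.3,
$$\mathcal C(A)\le C\big(N^dt^d|\det B|\big)^{q/2}\le C\big(d!\,|P'|L^d\big)^{q/2}.$$

Every point of $A/L$ is within $C_{P'}(1/N+N/L)$ of $P'$. Moreover, $|A|/L^d\to d!\binom NdN^{-d}|P'|$ as $L\to\infty$. Choosing first $N$ and then $L$ large gives the other two assertions. ∎

### 3.2 Construction of a Sparse Feasible Point

We now pass from trigonometric polynomials to real vectors. Let $\mathbb B=[0,\frac12]\times[0,1]^{d-1}$. For a vector field $u$, write $\lambda_u=u^*\widehat Hu$.

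**Lemma 3.5.** *Let $u:\mathbb T^d\to\mathbb C^b$ be smooth. Let $A\subset\mathbb Z^d$ satisfy $A/L\subset\operatorname{int}\mathbb B$, and suppose $\|u\|=1$ on $A/L$. Put $v_k(z)=L^{-d/2}e(k\cdot z/L)\,u(k/L)$. Then the span of $\{v_k,\overline{v_k}:k\in A\}$ has a real orthonormal basis $x_1,\dots,x_{2|A|}$ with*
$$\sum_i\|x_i\|_q^q\le C_uL^{d(1-q/2)}\,\mathcal C(A).$$
*Moreover, $\sum_ix_i^THx_i=2\sum_{k\in A}\lambda_u(k/L)$, and $x_i^THx_i\le\max_{k\in A}\lambda_u(k/L)$ for each $i$.*

*Proof.* Write $u(\xi)=\sum_wu_we(-\xi\cdot w)$. The isometry that sends $p\in\mathcal P(A)$ to $y=\sum_kp_kv_k$ satisfies
$$y(z)=L^{-d/2}\sum_wu_w\,p\big((z-w)/L\big).$$
Since $\sum_w\|u_w\|_q^q<\infty$, we obtain
$$\|y\|_q^q\le C_uL^{-dq/2}\sum_{z\in\mathbb G}|p(z/L)|^q.$$
Apply this to $p_i(\cdot+\omega)$, where $\{p_i\}$ is optimal for $A$, and average over $\omega\in\mathbb T^d$. For some $\omega$, the resulting orthonormal vectors satisfy $\sum_i\|y_i\|_q^q\le C_uL^{d(1-q/2)}\mathcal C(A)$.

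The frequencies $\pm k/L$, $k\in A$, are distinct in $\mathbb T^d$. Hence the vectors $\sqrt2\operatorname{Re}y_i$ and $\sqrt2\operatorname{Im}y_i$ form the required basis. For the same reason, the quadratic form of $H$ is diagonal in the basis $\{v_k,\overline{v_k}\}$, with entries $\lambda_u(k/L)$. This gives the last assertion. ∎

We can now prove the main result of this section.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $0<\epsilon\le\frac12$. For all large $L$ there is $X\in\mathcal M$ with*
$$\mathcal E(X)\le\epsilon,\qquad\|X\|_q^q\le Cr\,\Lambda_q(\epsilon).$$

*Proof.* **Step 1: local bands.** Near any point of $\mathbb T^d$, the eigenvalues that are negative at that point remain separated from the others. Their spectral subspace therefore has a smooth local orthonormal frame. By (A.1) and compactness, we can tile $\mathbb B$ by closed dyadic cubes $Q_0$ of a fixed small side $s_0$, with the following structure near each cube.

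- Smooth orthonormal fields $u_1,\dots,u_\ell$, where $\ell\ge0$, span a spectral subspace on which $\widehat H$ is negative definite.
- There may be one further simple eigenvalue $\lambda$, with $\nabla\lambda\ne0$ and a smooth unit eigenvector $u_0$.
- All remaining eigenvalues are positive.

Using cutoffs, extend each field from $Q_0$ to a smooth field on $\mathbb T^d$. Call the pairs $(Q_0,u_a)$ with $a\ge1$ *inner pieces*.

**Step 2: plates.** Consider a cube $Q_0$ that carries a band $\lambda$. For a dyadic subcube $Q$ of side $s$, let $a_Q$ be the affine Taylor polynomial of $\lambda$ at its center. Choose $\kappa>0$ such that $|\lambda-a_Q|\le\kappa s^2$ on every such $Q$, and $|\lambda|\le\kappa s_0^2$ on every such $Q_0$. Put $\Sigma_Q=\{\xi\in Q:|a_Q(\xi)|\le2\kappa s^2\}$. Then
$$Q\cap\{|\lambda|\le\kappa s^2\}\subset\Sigma_Q\subset\{|\lambda|\le3\kappa s^2\}.\tag{3.3}$$
Thus $\Sigma_{Q_0}=Q_0$, and $\Sigma_Q\subset\Sigma_{Q^+}$, where $Q^+$ is the parent of $Q$. The set $Q\cap\Sigma_{Q^+}$ splits into $\Sigma_Q$, the polytope
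$$P_Q:=\{\xi\in Q\cap\Sigma_{Q^+}:a_Q(\xi)<-2\kappa s^2\},$$
on which $\lambda<-\kappa s^2$, and a remainder on which $\lambda>\kappa s^2$.

Stop the subdivision at a dyadic side $s_*\le s_0$. The pairs $(P_Q,u_0)$ with $s_*\le s<s_0$ are further inner pieces. The pairs $(\Sigma_Q,u_0)$ with $s=s_*$ are *shell pieces*. Discard pieces of volume zero. Up to null sets, these polytopes are disjoint and cover $Q_0\cap\{\lambda\le\kappa s_*^2\}$. Each is defined by at most $2d+3$ inequalities.

Since $\nabla\lambda\ne0$, we have $|Q_0\cap\{|\lambda|\le t\}|\le Ct$ for all $t>0$. By (3.3), the polytopes belonging to cubes of side $s$ have total volume at most $Cs^2$. If such a cube contains a polytope, then $|\lambda|\le Cs$ on the whole cube. So there are at most $Cs^{1-d}$ of them. Hölder's inequality gives
$$\sum_{\text{all pieces }(P,u)}|P|^{q/2}\le C+C\sum_{s_*\le s\le s_0}(s^{1-d})^{1-q/2}s^q\le C\sum_{s_*\le s\le s_0}s^{-2\alpha},\tag{3.4}$$
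where $s$ runs over dyadic numbers.

**Step 3: choice of the columns.** Let $v_{\rm in}$ and $v_{\rm sh}$ be twice the total volumes of the inner and shell pieces. Then $v_{\rm sh}\le Cs_*^2$.

By (A.1), (A.2) and the symmetry $\xi\mapsto-\xi$, there are open subsets of $\mathbb B$ on which $\widehat H$ has arbitrarily small eigenvalues of either sign. These are values of the bands $\lambda$, since all other eigenvalues are bounded away from zero. So the sets $\{-\kappa s_*^2<\lambda<0\}$ and $\{0<\lambda<\kappa s_*^2\}$ both have positive total volume. Both lie in the shell, and hence
$$v_{\rm in}<\rho<v_{\rm in}+v_{\rm sh}.$$

Choose $0<\eta\le s_*^4$ with $(1-\eta)(v_{\rm in}+v_{\rm sh})>\rho$. Apply Lemmas 3.4 and 3.5 to each piece. Two different pieces have disjoint frequencies or orthogonal fields, so all the resulting vectors are orthonormal. For large $L$, the inner pieces supply fewer than $r$ vectors and all pieces together supply more than $r$. Let $X$ consist of all inner vectors and enough shell vectors to make $r$ columns.

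**Step 4: estimates.** Riemann sums show that the inner vectors have total energy at most
$$2L^d\sum_{\text{inner }(P,u)}\int_P\lambda_u+C\eta L^d+o(L^d)\le E_-+Cs_*^4L^d+o(L^d).$$
Indeed, the negative spectrum omitted from the integrals lies in the shell, which has volume $O(s_*^2)$ and on which $|\lambda|\le3\kappa s_*^2$. There are at most $Cs_*^2L^d$ shell vectors, each of energy at most $3\kappa s_*^2$. By (2.1), $\mathcal E(X)\le C_2s_*^4$ for all large $L$, with $C_2$ independent of $s_*$.

Take the largest dyadic $s_*\le s_0$ with $C_2s_*^4\le\epsilon$, so that $s_*\asymp\epsilon^{1/4}$. Only finitely many fields $u$ occur. Lemmas 3.4 and 3.5 and (3.4) therefore give
$$\|X\|_q^q\le CL^d\sum_{(P,u)}|P|^{q/2}\le Cr\,\Lambda_q(\epsilon).\qquad∎$$

## 4 Lower Bounds and the Sharp Energy–Sparsity Law

In this section we show that Theorem 3.1 is optimal among all points of $\mathcal M$. We test $X$ against an operator that detects the jump of the occupation numbers at the Fermi surface but has very small matrix entries. Assumption 2.1 is in force throughout.

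### 4.1 A Test Operator

Choose a point $\xi_0\in S$ as in (A.2). Let $\lambda$ be the band that vanishes there, and let $u$ be a smooth unit eigenvector for it. After permuting coordinates, a neighborhood $U$ of $\xi_0$ is parametrized by $\xi=(\xi',g(\xi',t))$, where $t=\lambda(\xi)$ and $\nabla^2_{\xi'}g$ is nonsingular. Fix $0\le\chi\in C_c^\infty(U)$ with $\chi(\xi_0)>0$.

The functions $\mathbf 1_{t<0},1,t,\dots,t^{d-1}$ are linearly independent on $(-1,1)\setminus\{0\}$. So there is a real $\zeta\in C_c^\infty((-1,1)\setminus\{0\})$ with
$$\int_{-\infty}^0\zeta(t)\,dt=1,\qquad\int t^j\zeta(t)\,dt=0\quad(0\le j<d).\tag{4.1}$$
For $0<\delta\le1$, define a Hermitian matrix $T_\delta\in\mathbb C^{n\times n}$ by
$$\widehat{T_\delta x}=m_\delta\,\widehat x,\qquad m_\delta:=\chi\,\zeta(\lambda/\delta)\,uu^*.$$
Its operator norm is at most $C$. The next lemma bounds its entries.

**Lemma 4.1.** *Let $\mathcal D$ be a finite set of dyadic numbers in $(0,1]$. For all large $L$ and all $\delta\in\mathcal D$, the entries of $T_\delta$ have modulus at most $C\delta^{(d+1)/2}$. If $d=1$, the entries of $\sum_{\delta\in\mathcal D}\delta^{-1}T_\delta$ have modulus at most $C$. The constant does not depend on $\mathcal D$.*

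*Proof.* Let $k_\delta(z)=\int_{\mathbb T^d}m_\delta(\xi)e(z\cdot\xi)\,d\xi$. The blocks of $T_\delta$ are $\sum_{w\in\mathbb Z^d}k_\delta(z+Lw)$, with $z\in[-L/2,L/2)^d$. Since $k_\delta$ is summable, the terms with $w\ne0$ contribute $o(1)$ as $L\to\infty$, uniformly in $z$. It therefore suffices to estimate $k_\delta$.

In the coordinates above, $k_\delta(z)=\int\zeta(t/\delta)I(t,z)\,dt$, where
$$I(t,z)=\int\chi\,uu^*\,|\partial_tg|\;e\big(z'\cdot\xi'+z_dg(\xi',t)\big)\,d\xi'.$$
Each derivative in $t$ produces at most one factor $z_d$. Proposition 2.1 thus gives $\|\partial_t^jI(t,z)\|\le C\langle z\rangle^{j-(d-1)/2}$ for $j\le d$.

We use this first with $j=0$. We then use it with $j=d$, after subtracting the Taylor polynomial of $I$ of degree $d-1$ in $t$, which contributes nothing by (4.1). The result is
$$\|k_\delta(z)\|\le C\min\big\{\delta\langle z\rangle^{-(d-1)/2},\ \delta^{d+1}\langle z\rangle^{(d+1)/2}\big\}\le C\delta^{(d+1)/2}.$$

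If $d=1$, then $\int\|m_\delta'\|\le C$, and integration by parts also gives $\|k_\delta(z)\|\le C/\langle z\rangle$. Hence
$$\sum_{\delta\in\mathcal D}\delta^{-1}\|k_\delta(z)\|\le C\sum_{\delta\text{ dyadic}}\min\{\delta\langle z\rangle,(\delta\langle z\rangle)^{-1}\}\le C.\qquad∎$$

On the other hand, $T_\delta$ has a large trace on every subspace of low energy.

**Lemma 4.2.** *There are $c_1,\delta_1\in(0,1]$ with the following property. For each $0<\delta\le\delta_1$ and all large $L$, every $X\in\mathcal M$ with $\mathcal E(X)\le c_1\delta^2$ satisfies $\mathrm{tr}(X^TT_\delta X)\ge c_1\delta r$.*

*Proof.* Choose an orthonormal eigenbasis $\{v\}$ of $H$ in which each vector has a single frequency. Let $\lambda_v$ be the eigenvalue of $v$, and put $\gamma_v=\|X^Tv\|^2\in[0,1]$. Then
$$\mathrm{tr}(X^THX)-E_-=\sum_v|\lambda_v|\,\big|\gamma_v-\mathbf 1_{\lambda_v<0}\big|.$$
Keep only the band $\lambda$ on $U$, and write $\gamma(\xi)=\sum_i|u(\xi)^*\widehat x_i(\xi)|^2$. By (2.1),
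$$\sum_{\xi\in\mathbb K\cap U}|\lambda|\,\big|\gamma-\mathbf 1_{\lambda<0}\big|\le r\,\mathcal E(X)+o(r).\tag{4.2}$$

We have $\mathrm{tr}(X^TT_\delta X)=\sum_\xi\chi\,\zeta(\lambda/\delta)\,\gamma$. Since $|\zeta(t)|\le C|t|$, replacing $\gamma$ by $\mathbf 1_{\lambda<0}$ changes this sum by at most $C\delta^{-1}(r\,\mathcal E(X)+o(r))$.

Let $\beta(t)=\int\chi\,|\partial_tg|\,d\xi'$. This function is smooth and $\beta(0)>0$. As $L\to\infty$,
$$L^{-d}\sum_\xi\chi\,\zeta(\lambda/\delta)\,\mathbf 1_{\lambda<0}\longrightarrow\int_{-\infty}^0\zeta(t/\delta)\beta(t)\,dt=\delta\big(\beta(0)+O(\delta)\big).$$
Since $r/L^d\to\rho$, the assertion follows when $\delta_1$ and $c_1$ are small enough. ∎

Together, the two lemmas restrict the distribution of the $\ell_1$ norms of the columns. For a small constant $c_2\in(0,c_1]$, let $\mathcal D(\epsilon)$ be the set of dyadic $\delta\le\delta_1$ with $\epsilon\le c_2\delta^2$. It has at least $\frac12\log_2(1/\epsilon)-C$ elements. If it is nonempty, its least element is comparable to $\sqrt\epsilon$.

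**Lemma 4.3.** *Let $0<\epsilon\le\frac12$, and let $L$ be large. Suppose $X\in\mathcal M$ and $\mathcal E(X)\le\epsilon$. Let $Y$ be obtained from $X$ by setting some entries, possibly none, to zero, with $\|X-Y\|\le\epsilon\sqrt r$. Then its columns satisfy*
$$\frac1r\sum_i\min\big\{1,\ \delta^{(d+1)/2}\|y_i\|_1^2\big\}\ge c\,\delta\qquad\text{for all }\delta\in\mathcal D(\epsilon),\tag{4.3}$$
$$\frac1r\sum_i\|y_i\|_1^2\ge c\,\Theta(\epsilon).\tag{4.4}$$

*Proof.* The traces of $X^TT_\delta X$ and $Y^TT_\delta Y$ differ by at most $C\epsilon r$. If $c_2$ is small enough, Lemma 4.2 gives
$$\sum_iy_i^TT_\delta y_i\ge\tfrac12c_1\delta r,\qquad\delta\in\mathcal D(\epsilon).\tag{4.5}$$
Each term is at most $C$, because $\|y_i\|\le1$. By Lemma 4.1 it is also at most $C\delta^{(d+1)/2}\|y_i\|_1^2$. This proves (4.3).

We always have $\sum_i\|y_i\|_1^2\ge\|Y\|^2\ge r/4$, so in (4.4) we may assume that $\epsilon$ is small. For $d\ge2$, apply (4.3) with the least $\delta\in\mathcal D(\epsilon)$. For $d=1$, divide (4.5) by $\delta$, sum over $\mathcal D(\epsilon)$, and use the second assertion of Lemma 4.1. ∎

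### 4.2 The Sharp Law

We now obtain the order of the best sparsity available at a given energy error.

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Let $0<q\le1$ and $0<\epsilon\le\frac12$. For all large $L$,*
$$\min\Big\{\frac1r\|X\|_q^q:\ X\in\mathcal M,\ \mathcal E(X)\le\epsilon\Big\}\asymp\Lambda_q(\epsilon).$$

*Proof.* The upper bound is Theorem 3.1. For a unit vector $x$, Hölder's inequality gives
$$1\le\|x\|_1^{2-q}\le\|x\|_q^q.\tag{4.6}$$
This settles the lower bound when $\alpha<0$ or $\epsilon$ is bounded away from zero. Assume from now on that $\epsilon$ is small, and use (4.3) with $Y=X$.

Let $\alpha>0$. Since $\min\{1,a\}\le a^{1-q/2}$, inequalities (4.3) and (4.6) give $\frac1r\|X\|_q^q\ge c\delta^{-\alpha}$. Take the least $\delta\in\mathcal D(\epsilon)$.

Let $\alpha=0$. Then $d\ge2$ and $2-q=4/(d+1)$. For $K>0$, summing two geometric series that meet at $\delta=K^{-4/(d+1)}$ gives
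$$\sum_{\delta\text{ dyadic}}\delta^{-1}\min\{1,\delta^{(d+1)/2}K^2\}\le CK^{2-q}.$$
Divide (4.3) by $\delta$ and sum over $\mathcal D(\epsilon)$. With (4.6), this yields $\frac1r\|X\|_q^q\ge c\,|\mathcal D(\epsilon)|\ge c\log(1/\epsilon)$. ∎

Taking $q$ small determines how many entries must be stored. Let $N(\epsilon)$ be the least value of $\mathrm{nnz}(Y)$ over all $Y$ such that $\|X-Y\|\le\epsilon\sqrt r$ for some $X\in\mathcal M$ with $\mathcal E(X)\le\epsilon$.

**Theorem 4.2.** *Suppose Assumption 2.1 holds. Let $\eta>0$ and $0<\epsilon\le\frac12$. For all large $L$,*
$$c\,\Theta(\epsilon)\le\frac{N(\epsilon)}r\le C_\eta\,\epsilon^{-(d-1)/4-\eta}.$$

*Proof.* We may assume that $Y$ agrees with $X$ on its support. Then $\|y_i\|_1^2\le\mathrm{nnz}(y_i)$, and (4.4) gives the lower bound.

For the upper bound take $q=\min\{1,4\eta/(d+7)\}$. Theorem 3.1 gives $X$ with $\mathcal E(X)\le\epsilon$ and $\|X\|_q^q\le C_qr\epsilon^{-(d-1)/4}$, where $C_q\ge1$. Obtain $Y$ by deleting the entries of modulus less than $\tau=\epsilon^{(d+7)/4}/C_q$. Then
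$$\|X-Y\|^2\le\tau^{2-q}\|X\|_q^q\le\tau\|X\|_q^q\le\epsilon^2r,\qquad\mathrm{nnz}(Y)\le\tau^{-q}\|X\|_q^q.$$
The assertion follows from the choice of $q$. ∎

**Remark 2.** A common localization radius is much more expensive. Suppose every column of $X$ is supported in a cube of side $R\ge1$. On $\mathbb K$, the matrix $\sum_i\widehat x_i\widehat x_i^*$ lies between $0$ and $I$ and agrees with a trigonometric polynomial of degree $O(R)$. For large $L$, Bernstein's inequality shows that $\gamma$ is $CR$-Lipschitz near $\xi_0$. So along each line crossing $S$ there, $|\gamma-\mathbf 1_{\lambda<0}|\ge\frac14$ on an interval of length $c/R$ on one side of $S$. By (4.2), $\mathcal E(X)\ge cR^{-2}$. Accuracy $\epsilon$ thus requires cubes with at least $c\epsilon^{-d/2}$ sites.

## 5 Application to the Compressed Modes Problem

In this section we return to (1.1) and take $q=1$.

### 5.1 Periodic Metals

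Recall $\Phi$ from (1.2), and put
$$\Psi(\mu):=\begin{cases}\mu\sqrt{\log(1/\mu)},&d=1,\\ \mu^{8/(d+7)},&d\ge2.\end{cases}$$
In every dimension, $\Psi(\mu)/\Phi(\mu)\to\infty$ as $\mu\to0$. Let $X^\mu$ be the point constructed in Theorem 3.1 for $\epsilon=\Phi(\mu)$.

**Theorem 5.1.** *Suppose Assumption 2.1 holds. There is $\mu_0>0$ such that the following statements hold for each $0<\mu\le\mu_0$ and all large $L$.*

(i) *$c\,r\,\Phi(\mu)\le F^*-E_0\le F(X^\mu)-E_0\le C\,r\,\Phi(\mu)$.*

(ii) *Every $X\in\mathcal M$ with $F(X)\le F(X^\mu)$, and in particular every global minimizer, satisfies*
$$\frac1r\sum_i\|x_i\|_1\asymp\frac{\Phi(\mu)}\mu,\qquad\frac{\mathrm{nnz}(X)}r\ge\frac1r\sum_i\|x_i\|_1^2\ge c\,\Theta(\Phi(\mu)).$$

(iii) *If $X\in\mathcal M$ and $\max_i\|x_i\|_1\le m\|X\|_1/r$ for some $m\ge1$, then*
$$F(X)-E_0\ge c\,m^{-1/2}\,r\,\Psi(\mu).$$

*Proof.* For each fixed $K>0$ and all small $\mu$, direct substitution gives
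$$\mu\,\Lambda_1(K\Phi(\mu))\asymp\Phi(\mu),\qquad\mu\sqrt{\Theta(\Psi(\mu))}\asymp\Psi(\mu).\tag{5.1}$$
We have $F(X)-E_0=r\,\mathcal E(X)+\mu\|X\|_1$, and both terms are nonnegative. Theorem 3.1 and (5.1) give the upper bound in (i).

If $F(X)\le F(X^\mu)$, it follows that $\mathcal E(X)\le C\Phi(\mu)$ and $\mu\|X\|_1\le Cr\Phi(\mu)$. Theorem 4.1 and (5.1) then give $\mu\|X\|_1\ge cr\Phi(\mu)$. This proves the lower bound in (i) and the first part of (ii). The second part of (ii) follows from (4.4) and the Cauchy–Schwarz inequality.

In (iii) we may assume $\mathcal E(X)\le\Psi(\mu)$, since otherwise there is nothing to prove. By (4.4),
$$m\Big(\frac{\|X\|_1}r\Big)^2\ge\frac1r\sum_i\|x_i\|_1^2\ge c\,\Theta(\Psi(\mu)).$$
Now use (5.1). ∎

**Remark 3.** Statement (iii) covers every $X$ whose columns are the translates of $m$ vectors by a common set of shifts. So the shift-orthogonal ansatz of [7, 8], with a bounded number of generating functions, misses the optimal excess by an unbounded factor. By (ii), the ratio of the root mean square of the norms $\|x_i\|_1$ to their mean tends to infinity for minimizers, when $L\to\infty$ and then $\mu\to0$.

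**Remark 4.** The iterates of ManPG [2] and ARPQN [1] never exceed the initial objective value. If either method starts from $X^\mu$, all its accumulation points satisfy (ii), and their excess is within a constant factor of $F^*-E_0$.

### 5.2 The One-Dimensional Free-Electron Problem

For the benchmark of [1, 2], no limit is needed. Let $n\ge3$ and $x^THx=\sum_{z\in\mathbb Z/n\mathbb Z}(x_{z+1}-x_z)^2$. The eigenvalues of $H$ are $4\sin^2(\pi k/n)$.

**Theorem 5.2.** *For all $1\le r\le n$ there is $X\in\mathcal M$ with $\mathcal E(X)=0$ and $\|X\|_1\le C\sqrt{nr}$. Moreover, for all $0<\mu\le1$,*
$$F^*-E_0\asymp\min\big\{\mu\sqrt{nr},\ r\mu^{4/5}\big\}.$$
*All constants are absolute.*

*Proof.* Apply Lemmas 3.1, 3.2 and 3.5 with $u=1$ and $A=\{1,\dots,\lfloor(r-1)/2\rfloor\}$. Add the constant unit vector. If $r$ is even, also add a real unit eigenvector of frequency $r/2$. Each added vector has $\ell_1$ norm at most $\sqrt n$. This proves the first assertion, and hence $F^*-E_0\le C\mu\sqrt{nr}$.

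Let $\ell=\lfloor\mu^{-2/5}\rfloor$. If $\ell>n/r$, then $\mu\sqrt{nr}\le r\mu^{4/5}$. Otherwise, take $r$ normalized copies of $(\sin\frac{\pi j}{\ell+1})_{j=1}^{\ell}$ with disjoint supports. Each contributes at most $\pi^2(\ell+1)^{-2}+\mu\sqrt\ell\le C\mu^{4/5}$ to $F$. Since $E_0\ge0$, the upper bound follows.

For the lower bound we use the Fourier proof of Nash's inequality. Let $\|x\|=1$ and $t=x^THx$. Since $4\sin^2(\pi\xi)\ge16\xi^2$ for $|\xi|\le\frac12$, at least half of the Fourier mass of $x$ lies in $|\xi|\le\sqrt{t/8}$. There are at most $n\sqrt{t/2}+1$ such frequencies, and each has mass at most $\|x\|_1^2/n$. Thus
$$\|x\|_1^{-2}\le\sqrt{2t}+2/n.$$
We have $E_0\le\pi^2r^3/n^2$. By the upper bound, at least half of the columns of a minimizer $X^*$ therefore have $t\le C(r^2/n^2+\mu^{4/5})$. Hence $\|X^*\|_1\ge cr\min\{\sqrt{n/r},\mu^{-1/5}\}$. Finally, $F^*-E_0\ge\mu\|X^*\|_1$. ∎

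**Remark 5.** On a fixed interval, the discretization multiplies $H$ by a constant times $n^2$, and the second branch becomes $r\mu^{4/5}n^{2/5}$. The values $1.425$, $1.887$, $2.495$ and $3.295$ reported in [1] for $r=4$, $\mu=0.1$ and $n=64,\dots,512$ indeed grow by a factor close to $2^{2/5}$. This is the branch attained by disjoint bumps. The multiscale structure appears in the other branch, where the modes must overlap.

## 6 Conclusion

We have determined, up to constants, how sparse an orthonormal family can be at a given energy error in a periodic metal. This gives the order of the optimal excess in the compressed modes problem, a starting point that attains it, and the optimal exponent for storage. It also shows that translates of a fixed number of functions cannot be near-optimal for weak penalties.

Several questions remain. Outside Theorem 5.2, the constants depend on $H$, and we have not quantified how large $L$ must be. The sparse matrix in Theorem 4.2 is close to $\mathcal M$, but we do not know whether the same exponent is attainable on $\mathcal M$ itself. For the exact minimizers of (1.1) we have only a lower bound on the number of nonzero entries. Finally, it would be interesting to know whether $(F^*-E_0)/(r\mu\log(1/\mu))$ has a limit in dimension three, and how that limit depends on the Fermi surface.
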